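# Limits of Personalized Robo-Advising: Minimax Interaction with a Biased Client

Claude

*Autonomous unpublished manuscript*

## Abstract

A robo-advisor that consults its client often receives biased answers, and one that consults her rarely works with outdated ones. Capponi, Ólafsson and Zariphopoulou balance these errors by choosing an interaction frequency. We determine how far their solution can be improved by a robo-advisor that schedules the interactions itself and knows the distribution of each report's bias, but not how the biases depend on one another or on the market. The criterion is the worst-case long-run value of their personalization measure, in a single economic regime.

Let the probability $p$ of a shock to risk aversion tend to zero, with the other parameters fixed. The best fixed frequency then has error of order $p^{1/3}$, however the reports are processed. The minimax error is of order $p^{2/5}$, and we find its exact constant. It is attained by frequent check-ins and one long cooling-off period after each detected shock. This policy uses two waiting times. Schedules fixed in advance need $\log_4\log(1/p)-O(1)$ distinct waiting times to match its order, and the best of them lose a factor of about 1.5.

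## 1 Introduction

Robo-advisors learn their clients' risk preferences largely by asking for them. Preferences change, so the question has to be repeated. The answers are also colored by recent experience, and firms have reason not to act on every revision.

Capponi, Ólafsson and Zariphopoulou (2022), henceforth CÓZ, quantify this tension. Their client's risk aversion receives a shock with probability $p$ in each period. When she is consulted after $\phi$ periods of silence, her report carries a bias of size $\phi^{-1/2}$. The robo-advisor interacts at equal intervals and adopts the latest report. Its personalization error is roughly $\phi^{-1/2}+p\phi$, and CÓZ show that their approximation to this error has a unique minimizer. For small $p$, the resulting error is of order $p^{1/3}$.

We ask how much of this error is unavoidable. A robo-advisor could vary the waiting times, react to earlier answers and to the market, and combine all the reports it has received. The answer depends on what it knows about the bias. If it knows the exact formula, it can remove the bias, and the tradeoff disappears. The analysis of CÓZ uses only the distribution of the bias in each report. We give the robo-advisor this information and evaluate it against the worst client consistent with it. Throughout, there is one economic regime, the robo-advisor initiates all interactions, and errors are averaged over a long horizon.

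Our main result is that, for small $p$, the true tradeoff is
$$L^{-1/2}+(pL)^2\qquad\text{in place of}\qquad \phi^{-1/2}+p\phi .$$
The optimal error is therefore of order $p^{2/5}$. We prove a lower bound for all schedules and all ways of processing the reports, and construct a policy that matches it, including the constant. The policy uses frequent reports to find out whether anything has changed. When something has, it stays silent for $L$ periods and then asks once more. Its guarantee holds, in particular, for the client of CÓZ.

The gain comes entirely from the schedule. With equally spaced interactions, adopting the latest report is asymptotically minimax. We also determine both optimal errors up to absolute constants whenever $p\le 1/8$ and the shock and bias volatilities are at most one. In this range, the rule of CÓZ can be improved by a factor of order at most $p^{-1/5}$, and this order is attained.

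Finally, we consider calendars, that is, schedules fixed in advance. For small $p$, the best calendar with $d$ distinct waiting times has error of order $p^{\alpha_d}$, where
$$\alpha_d=\frac{2(4^d-1)}{5\cdot4^d-2}=\frac13,\ \frac5{13},\ \frac{21}{53},\ \dots$$
The best unrestricted calendar exceeds the minimax error by an asymptotic factor between approximately 1.48 and 1.51.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 solves the minimax problem, Section 5 treats calendars, and Section 6 concludes. Appendices A and B contain the proofs for Sections 4 and 5.

## 2 Literature Review

The closest result is Proposition 5.1 of CÓZ (arXiv numbering). The shock process, the size of the bias and the personalization measure are theirs. Liang, Strub and Wang (2023) also choose an interaction interval, using forward preferences and a robust criterion, but their robo-advisor learns preferences exactly at each interaction. Alsabah et al. (2021) learn risk aversion from costly portfolio choices, and Wang and Wong (2026) learn it from noisy scores. We know of no earlier lower bound for the tradeoff of CÓZ that covers all schedules and estimators.

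Related tradeoffs arise in remote estimation. Bastopcu and Ulukus (2021) minimize the age of information when longer processing reduces distortion, subject to a constraint on each update. Dance and Silander (2019) schedule costly observations of a Gaussian random walk. In our problem, an accurate report stays useful until a hidden jump occurs, and inaccurate reports can confirm that it is still valid.

Several of our ingredients have precedents. Estimation with known error variances and unknown correlations is the setting of covariance intersection (Julier and Uhlmann, 1997). Our alarm is a control chart, and charts with two sampling intervals are studied by Reynolds et al. (1988). There, a suspicious observation shortens the next interval, whereas here it lengthens it. The form of the exponents $\alpha_d$ and the resulting iterated logarithm parallel batched bandits (Perchet et al., 2016; Gao et al., 2019). The rounding step in Proposition 5.2 is the power-of-two argument of Roundy (1985), in the randomized form of Teo and Bertsimas (2001).

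## 3 Modeling Framework

The parameters are a shock probability $p\in(0,1/8]$, a shock volatility $s\in(0,1]$ and a bias volatility $b\in(0,1]$. In the notation of CÓZ, they are $p_\epsilon$, $\sigma_\epsilon$ and $\beta\sigma$. The robo-advisor knows all three.

### 3.1 Client's Risk Aversion

The age and business-cycle components of risk aversion are observable and cancel from the personalization measure. We therefore keep only the idiosyncratic component, $\gamma_n^C=e^{U_n}$, where
$$U_0=0,\qquad U_n=U_{n-1}+I_nJ_n .$$
Here $I_n\sim\mathrm{Bernoulli}(p)$ and $J_n\sim\mathcal N(-s^2/2,s^2)$. The market returns are $Z_n\sim\mathcal N(\mu,\sigma^2)$. All these variables are independent. A *shock* occurs at date $n$ if $I_n=1$.

### 3.2 Reports and Behavioral Bias

Interactions take place at dates $0=T_0<T_1<\cdots$. We call $\Delta_k=T_k-T_{k-1}$ the $k$-th *gap*. At $T_k$, the client reports the log risk aversion
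$$\xi_k=U_{T_k}+B(T_k,\Delta_k).$$
The initial value is known, so we set $\xi_0=0$ and $\Delta_0=\infty$. We write $\tau_n$ for the last interaction date up to $n$, and $a_n=n-\tau_n$ for the age of the latest report.

A *client* is a joint law of the shocks, the returns and the array $(B(n,\phi))_{1\le\phi\le n}$ with two properties.

- **(A1)** Given $(I_i,J_i)_{i\ge1}$, each $B(n,\phi)$ has law $\mathcal N(0,b^2/\phi)$.
- **(A2)** For each $n$, the variables $(I_i,J_i)_{i>n}$ are independent of $(I_i,J_i,Z_i,B(i,\cdot))_{i\le n}$.

The trend-chasing client of CÓZ is the example
$$B^{\rm tc}(n,\phi)=-\frac\beta\phi\sum_{i=n-\phi+1}^n(Z_i-\mu),\qquad b=\beta\sigma.\tag{3.1}$$

### 3.3 Policies and Personalization Measure

At each date $n$, a *policy* decides whether to interact and then chooses an estimate $\gamma_n=e^{\hat U_n}$. It may use the returns up to $n$, the reports received so far and an independent random seed. It does not observe the shocks. The loss of CÓZ is the relative error in risk tolerance,
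$$\ell_n=\left|\frac{1/\gamma_n-1/\gamma_n^C}{1/\gamma_n^C}\right|=\big|e^{U_n-\hat U_n}-1\big|.$$
For a process $X$, write $\langle X\rangle_T=T^{-1}\sum_{n=0}^{T-1}\mathbb E[X_n]$. We define
$$\mathcal R=\limsup_{T\to\infty}\,\langle\ell\rangle_T,\qquad \mathcal R^*=\inf_{\text{policies}}\ \sup_{\text{clients}}\ \mathcal R .$$

A *calendar* is an infinite deterministic sequence of interaction dates. Restricting the infimum to policies that follow a calendar defines $\mathcal R^{\rm cal}$. Allowing at most $d$ distinct values among $\Delta_1,\Delta_2,\dots$ defines $\mathcal R_d^{\rm cal}$. The periodic case is $\mathcal R^{\rm per}=\mathcal R_1^{\rm cal}$. The estimator is unrestricted in every case.

The *face-value rule* of CÓZ is periodic and sets $\hat U_n$ equal to the latest report. By (A1), it has the same error for every client.

**Remark 3.1.** A small doubt about formula (3.1) leads to the same problem. Suppose the bias is $\sqrt{1-\eta^2}\,B^{\rm tc}+\eta B$, where $\eta\in(0,1]$ is known and $B$ is any array satisfying (A1)–(A2). The first term is observable. Subtracting it leaves our model with $\eta b$ in place of $b$. The exponents of $p$ found below are thus the same for every fixed $\eta>0$. ∎

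## 4 Optimal Interaction Policy

Let $\Phi$ be the standard Gaussian distribution function, and define
$$h(x)=2\Phi(x)-1,\qquad \bar h(x)=e^{x^2/2}h(x),\qquad \kappa=\mathbb E|e^{J_1}-1|=2h(s/2),$$
$$A=b\sqrt{2/\pi},\qquad \lambda=\frac{b^2p}{s^2},\qquad L^*=\Big(\frac{A}{2\kappa p^2}\Big)^{2/5}.$$
The number $\sqrt\lambda$ compares the bias after a gap of length $1/p$ with the size of a shock.

### 4.1 Minimax Personalization Error

**Proposition 4.1.**

*(i) Fix $b$ and $s$. As $p\to0$,*
$$\mathcal R^*\sim\frac54\,(2\kappa A^4)^{1/5}\,p^{2/5}=\frac54\frac{A}{\sqrt{L^*}},\qquad\quad \mathcal R^{\rm per}\sim\frac32\,(\kappa A^2)^{1/3}\,p^{1/3}.$$

*(ii) For all $p\in(0,1/8]$ and $b,s\in(0,1]$,*
$$\mathcal R^*\asymp\min\{b,\ s\lambda^{2/5},\ s\lambda^{1/4}\},\qquad \mathcal R^{\rm per}\asymp\min\{b,\ s\lambda^{1/3},\ s\lambda^{1/4}\},$$
*where $\asymp$ means that the ratio lies between two positive absolute constants.*

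*The error of the best face-value rule satisfies the same relations as $\mathcal R^{\rm per}$.*

Part (ii) divides the parameters into four regions.

| Bias volatility | Order of $\mathcal R^{\rm per}$ | Order of $\mathcal R^*$ |
|---|---|---|
| $b\le p^2s$ | $b$ | $b$ |
| $p^2s\le b\le ps$ | $b$ | $b^{4/5}s^{1/5}p^{2/5}$ |
| $ps\le b\le s/\sqrt p$ | $b^{2/3}s^{1/3}p^{1/3}$ | $b^{4/5}s^{1/5}p^{2/5}$ |
| $s/\sqrt p\le b$ | $b^{1/2}s^{1/2}p^{1/4}$ | $b^{1/2}s^{1/2}p^{1/4}$ |

A fixed frequency has the optimal order in the first region, where the bias is negligible. It also does in the last, where single shocks are too small to detect. Dividing the two columns gives the possible gain in between.

**Corollary 4.2.** *In the range of Proposition 4.1(ii),*
$$\frac{\mathcal R^{\rm per}}{\mathcal R^*}\asymp\max\Big\{1,\ \min\Big\{\Big(\frac b{p^2s}\Big)^{1/5},\ \lambda^{-1/15}\Big\}\Big\}.$$
*For given $p$, the right-hand side has maximum $p^{-1/5}$, attained at $b=ps$.*

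The relation $b=ps$ is also the approximate threshold at which CÓZ find that interacting in every period stops being optimal. The two main ingredients of Proposition 4.1 are the bounds that follow.

### 4.2 A Client with Persistent Bias

Let $\rho_n$ be the date of the last shock up to $n$, or $0$ if there is none. Let $(\zeta_{r,j})_{r\ge0,\,j\ge1}$ be i.i.d. $\mathcal N(0,b^2)$ variables, independent of the shocks and the market. The *persistent client* has
$$B(n,\phi)=\frac1\phi\sum_{j=1}^\phi\zeta_{\rho_n,j}.$$
She satisfies (A1)–(A2). She averages as in (3.1), but over a private sequence of impressions that is renewed only by a shock.

At any single date $n$, the pair consisting of the path $U$ and the vector $B(n,\cdot)$ has the same law as for the trend-chasing client. However, between two shocks she gives the same answer after equal gaps, so repeating a question reveals nothing.

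Set $\sigma_L=(s^{-2}+Lb^{-2})^{-1/2}$ and $h_L=h(\sigma_L)$, with $h_\infty=0$.

**Proposition 4.3.** *For every policy and every integer $1\le K\le1/(3p)$, the persistent client forces*
$$\liminf_{T\to\infty}\,\langle\ell\rangle_T\ \ge\ (1-3pK)\min_{1\le L\le\infty}\Big\{h_L+\kappa p^2\binom{L\wedge K}{2}\Big\}.$$

An accuracy of $h_L$ requires a gap of length at least $L$. Shocks that go unnoticed during such a gap cost about $\kappa pL^2/2$ in total. The resulting report is useful for $1/p$ periods on average. Maintaining this accuracy therefore costs about $\kappa p^2L^2/2$ per period.

### 4.3 Check-Ins and Cooling-Off Periods

The *anchoring filter* with threshold $t$ sets $\hat U_n$ equal to one past report, called the anchor. The first anchor is $\xi_0$. A new report raises an *alarm* if it differs from the anchor by more than $2t$. It becomes the anchor if it raises an alarm, or if its gap is longer than the gap of the current anchor.

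The *cooling-off policy* combines this filter with two gaps, $m<L$. If a report with gap $m$ raises an alarm, the next gap is $L$, and we call it a cooling-off period. Every other gap is $m$. We take
$$m=\lceil\sqrt\lambda/p\rceil,\qquad t=s\lambda^{1/4}\log(1/\lambda),$$
and let $L$ be the smallest multiple of $m$ that is at least $\max\{L^*,2m\}$.

**Proposition 4.4.** *There are absolute constants $\lambda_0,C>0$ such that, if $p^5\le\lambda\le\lambda_0$, the cooling-off policy satisfies, for every client,*
$$\mathcal R\le\bar h\big(b/\sqrt L\big)+\frac{\kappa p^2L^2}2+Cs\lambda^{9/20}\log(1/\lambda).$$

For fixed $b$ and $s$, the two gaps have orders $p^{-1/2}$ and $p^{-4/5}$. The best periodic gap, of order $p^{-2/3}$, lies between them. A periodic schedule uses one gap both to detect a change and to measure it, and these two tasks call for different waiting times.

## 5 Performance of Fixed Calendars

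A firm may prefer to announce its interaction dates in advance. It must then place the long gaps without knowing when shocks occur. In this section, $b$ and $s$ are fixed.

### 5.1 Number of Waiting Times

**Proposition 5.1.** *There are $p_0,c,C>0$, depending only on $b$ and $s$, such that for all $p\le p_0$ and all $d\ge1$,*
$$c\,p^{\alpha_d}\le\mathcal R_d^{\rm cal}\le C\,p^{\alpha_d},\qquad \alpha_d=\frac{2(4^d-1)}{5\cdot4^d-2}.$$

Since $2/5-\alpha_d=6/(25\cdot4^d-10)$, the ratio $\mathcal R_d^{\rm cal}/\mathcal R^*$ stays bounded as $p\to0$ if and only if $d\ge\log_4\log(1/p)-O(1)$. After a shock, a calendar needs a moderately accurate report to use until its next long gap ends. It needs a less accurate one to use until that report arrives, and so on.

### 5.2 Value of Adaptive Interaction

Define
$$\chi=\frac45\int_0^\infty\frac{e^{-x}\,dx}{\big(1-(1+x)e^{-x}\big)^{1/5}}\approx1.48 .$$

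**Proposition 5.2.** *For fixed $b$ and $s$,*
$$\chi\ \le\ \liminf_{p\to0}\frac{\mathcal R^{\rm cal}}{\mathcal R^*}\ \le\ \limsup_{p\to0}\frac{\mathcal R^{\rm cal}}{\mathcal R^*}\ \le\ \frac{\chi}{\sqrt2\,\log2}\approx1.51 .$$

Unequal gaps thus account for the better exponent. Reacting to the client's answers removes about a third of the remaining error and reduces the number of waiting times to two.

## 6 Concluding Remarks

When only the distribution of each report's bias is known, no policy removes the tradeoff found by CÓZ. For rare shocks, however, the best response is not a single frequency. It is to check in often and to wait a long time after a detected change. CÓZ observe that some firms restrict how often a client may revise her risk score. Our policy suggests starting such a restriction at a large revision and ending it with a new assessment.

The gain grows slowly as $p$ decreases, and we make no claim about its size at the monthly calibration of CÓZ. Our lower bounds are worst-case statements and do not cover interactions initiated by a client who observes her own shocks. The exact constant for calendars remains open within the two percent interval of Proposition 5.2.

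## Appendix A. Proofs and Auxiliary Results for Section 4

In this appendix, $c$ and $C$ denote positive absolute constants. We write $G$ for a standard Gaussian variable and $S_a$ for an independent copy of $U_a$. Direct integration gives
$$\mathbb E|e^{xG}-1|=\bar h(x),\qquad \mathbb E|e^{xG-x^2/2}-1|=2h(x/2)\le x .$$
For $0\le x\le1$, we have $x/2\le h(x)\le\bar h(x)\le2x$. In particular, $s/2\le\kappa\le s$.

We also use
$$N_n=\max\{\Delta_k:\rho_n\le T_k\le n\},\qquad M_n=N_{\tau_n},$$
with $\max\emptyset=0$. Thus $N_n$ is the longest gap that has ended since the last shock. If there is a shock in $(\tau_n,n]$, then $N_n=0$. Otherwise $N_n=M_n\ge1$.

### A.1 Lower Bounds

**Lemma A.1.** *Let $x\ge0$, $y\in\mathbb R$, $a\ge0$, and let $K$ be a positive integer with $pK\le1/2$. Then*
$$\mathbb E|e^{xG+y}-1|\ge h(x),\qquad \mathbb E|e^{xG+y+S_a}-1|\ge(1-2pK)\big(h(x)+\kappa p\,(a\wedge K)\big).$$

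**Proof of Lemma A.1:** Exponential tilting gives $\mathbb E[e^{xG}\operatorname{sgn}(G-x)]=0$. Hence
$$E_0:=\mathbb E|e^{xG+y}-1|\ge\mathbb E\big[(e^{xG+y}-1)\operatorname{sgn}(G-x)\big]=h(x).$$

By Jensen's inequality, an independent factor of mean one can only increase an expectation of the form $\mathbb E|X-1|$. We may therefore assume $a\le K$. Put $v=e^{y+x^2/2}$, so that $E_0\ge|v-1|$. Let $q=1-(1-p)^a$ be the probability that $S_a$ contains a shock.

Given any nonempty pattern of shocks, average out $G$ and all shocks but the first. The conditional expectation of the loss is then at least
$$\mathbb E|ve^{J_1}-1|\ge\kappa-|v-1|\ge\kappa-E_0.$$
The full expectation is therefore at least $(1-2q)E_0+q\kappa$. Finally, $pa(1-pa/2)\le q\le pK$. ∎

**Lemma A.2.** *For the persistent client, any policy and $pK\le1/2$,*
$$\langle\ell\rangle_T\ge(1-2pK)\,Q,\qquad\text{where }\ Q:=\big\langle h_M+\kappa p\,(a\wedge K)\big\rangle_T .$$

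**Proof of Lemma A.2:** Fix $1\le r\le u\le n$ and a finite $L$. Let
$$E=\{\tau_n=u,\ \rho_u=r,\ M_n=L\}.$$
Let $\mathcal H$ be the $\sigma$-field generated by

- the seed, the market returns and $I_1,\dots,I_u$;
- the variables $J_i$ and $\zeta_{i,\cdot}$ for $i<r$;
- the sums $J_r+\zeta_{r,j}$ for $j\le L$.

On $\{\rho_u=r\}$, these variables determine every possible report before date $r$, and every possible report in $[r,u]$ with gap at most $L$. Run the policy on these reports, halting if it requests any other. The event $E$ occurs exactly when $\rho_u=r$ and this run completes date $n$, interacts at $u$, and uses a gap $L$ ending in $[r,u]$. Hence $E\in\mathcal H$, and $\hat U_n\mathbf 1_E$ is $\mathcal H$-measurable.

Given $\mathcal H$, the variable $J_r$ is Gaussian with variance $\sigma_L^2$, and $U_n-U_u$ is an independent copy of $S_{n-u}$. On $E$, we have $U_n=U_{r-1}+J_r+(U_n-U_u)$. Lemma A.1 gives
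$$\mathbb E[\ell_n\mathbf 1_E]\ge(1-2pK)\big(h_L+\kappa p\,((n-u)\wedge K)\big)\mathbb P(E).$$

On $\{\tau_n=u,\ \rho_u=0\}$, we have $M_n=\infty$. The same bound follows with $x=0$, by conditioning on the seed, the market, $I_1,\dots,I_u$ and $\zeta_{0,\cdot}$. Sum over all these events and average over $n$. ∎

For fixed $T$ and each integer $L\ge1$, define
$$f_L=\frac1T\,\mathbb E\,\#\{k\ge1:T_k<T,\ \Delta_k>L\},\qquad y_L=\frac{f_L+1/T}{p},\qquad \theta=\langle\mathbf 1\{N=0\}\rangle_T .$$
Let also
$$w(x)=1-\frac{1-e^{-x}}x=\int_0^1(1-e^{-xv})\,dv .$$
This function is increasing and concave, with $w(0)=0$ and $w(1)=1/e$.

**Lemma A.3.** *In the setting of Lemma A.2,*

- *(a) $\langle a\wedge K\rangle_T\ge\sum_{L<K}Lf_L$;*
- *(b) $\langle\mathbf 1\{N>L\}\rangle_T\le y_L$;*
- *(c) $\theta\le Q/(\kappa pK)$;*
- *(d) for a calendar, $\langle\mathbf 1\{M\le L\}\rangle_T\ge w(1/y_L)-p-\theta$.*

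**Proof of Lemma A.3:** (a) Every completed gap longer than $L$ contains a date of age exactly $L$.

(b) Mark date $0$ and the end of each gap longer than $L$. The expected number of marks before $T$ is $pTy_L$. We have $N_n>L$ exactly when some mark $u\le n$ is followed by no shock in $(u,n]$. Whether $u$ is marked is independent of later shocks. Each mark therefore accounts for at most $\sum_{i\ge0}(1-p)^i=1/p$ such dates in expectation.

(c) The event $\{\tau_n=u\}$ is determined by the seed, the market and the reports up to $u$, so it is independent of later shocks. Thus
$$\mathbb P(N_n=0)=\mathbb E[1-(1-p)^{a_n}]\le\mathbb E[a_n\wedge K]/K.$$

(d) The marks are now deterministic and split $\{0,\dots,T-1\}$ into $pTy_L$ intervals. An interval of length $x$ contributes
$$\sum_{0\le i<x}(1-p)^i\le\frac{1-e^{-px}}{1-e^{-p}}\le\frac{1+p}p\,(1-e^{-px})$$
to $\sum_n\mathbb P(N_n>L)$. Concavity in $x$ gives $\langle\mathbf 1\{N>L\}\rangle_T\le(1+p)(1-w(1/y_L))$. To conclude, use $\{N_n\le L\}\subset\{M_n\le L\}\cup\{N_n=0\}$. ∎

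**Proof of Proposition 4.3:** Let $g$ be the minimum in the statement. Taking $L=\infty$ shows that $g\le\kappa p^2K^2/2$. Since $\binom{N\wedge K}2=\sum_{L<K}L\,\mathbf 1\{N>L\}$, parts (a) and (b) of Lemma A.3 give
$$p\Big\langle\binom{N\wedge K}2\Big\rangle_T\le\langle a\wedge K\rangle_T+\frac{K^2}T .$$
Because $N_n=M_n$ whenever $N_n\ne0$, part (c) yields
$$Q+\frac{\kappa pK^2}T\ \ge\ \Big\langle h_M+\kappa p^2\binom{N\wedge K}2\Big\rangle_T\ \ge\ g(1-\theta)\ \ge\ g-\frac{pK}2\,Q .$$
Let $T\to\infty$, apply Lemma A.2, and use $(1-2pK)/(1+pK/2)\ge1-3pK$. ∎

The region $\lambda\ge1$ needs a separate argument.

**Lemma A.4.** *If $\lambda\ge1$, then $\mathcal R^*\ge cs\lambda^{1/4}$.*

**Proof of Lemma A.4:** Take the client $B(n,\phi)=bG_n/\sqrt\phi$, where the $G_n$ are i.i.d. standard Gaussian variables independent of everything else. Put $H=\lceil\sqrt\lambda/p\rceil$ and $x=s\lambda^{1/4}/3$. Then $\sqrt\lambda\le pH\le2\sqrt\lambda$ and $x\le1$.

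Fix $n\ge2H$. Let $\nu$ be the number of shocks in $(n-H,n]$, and let $\Theta=U_n-U_{n-H}$. The Paley–Zygmund inequality gives $\mathbb P(\nu\ge pH/2)\ge1/8$.

Condition on the seed, the market, the history up to $n-H$, the shock dates in $(n-H,n]$, and the differences $J_i-\Theta/\nu$ at those dates. For $\nu\ge1$, the variable $\Theta$ is then Gaussian with variance $\nu s^2$. Each report in the window is the sum of a known term, a term $\omega\Theta$ with known $\omega\in[0,1]$, and fresh Gaussian noise of variance $b^2/\Delta_k$.

Each decision to interact depends only on quantities already observed. Sequential conditioning therefore leaves $\Theta$ Gaussian, with precision at most
$$\frac1{\nu s^2}+\frac{H+a_{n-H}}{b^2}.$$
If $\nu\ge pH/2$ and $a_{n-H}\le H$, this is at most $6/(s^2\sqrt\lambda)\le x^{-2}$. Since $\nu$ is independent of $a_{n-H}$, Lemma A.1 gives
$$\mathbb E[\ell_n]\ge\tfrac18h(x)\,\mathbb P(a_{n-H}\le H).$$

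The event $\{a_{n-H}>H\}$, and the estimate $\hat U_{n-H}$ on that event, do not depend on the shocks in $(n-2H,n-H]$. Condition on the number of these shocks, the earlier history, the seed and the market. Lemma A.1 gives
$$\mathbb E[\ell_{n-H}]\ge\tfrac18h(x)\,\mathbb P(a_{n-H}>H).$$
Adding the two bounds and averaging over $n$ yields $\mathcal R\ge h(x)/16$. ∎

### A.2 Upper Bounds

All policies in our upper bounds change their estimate only at interactions, and choose the next gap at that time. Let $D_n=U_{\tau_n}-\hat U_n$. The inequality $|e^{y+z}-1|\le|e^y-1|+e^y|e^z-1|$ gives $\mathbb E|e^{S_a}-1|\le\kappa pa$ by induction. Applied with $y=U_n-U_{\tau_n}$ and combined with (A2), it gives
$$\mathbb E[\ell_n]\le\kappa p\,\mathbb E[a_n]+\mathbb E|e^{D_n}-1|.\tag{A.1}$$
Conditioning on the number of shocks also gives $\mathbb E|e^{S_a}-1|\le s\sqrt{pa}$. The face-value rule with period $\phi$ therefore satisfies
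$$\mathcal R\le\bar h\big(b/\sqrt\phi\big)+\min\Big\{\frac{\kappa p(\phi-1)}2,\ s\sqrt{p(\phi-1)}\Big\}.\tag{A.2}$$

Now consider the anchoring filter. Suppose that all gaps are at least $m$ and that $zb/\sqrt m\le t\le1$ for some $z\ge1$. Call a pair $(u,\phi)$, or the corresponding report, *good* if $|B(u,\phi)|\le t$. The initial report has zero bias and is good. Given the shocks, each pair with $\phi\ge m$ fails to be good with probability at most $\varepsilon:=2e^{-z^2/2}$.

We use two observations.

- **(O1)** After every interaction, the anchor is within $2t$ of the latest report. Hence, if two consecutive reports are good and $U$ changes by more than $6t$ between them, the second raises an alarm.
- **(O2)** A good report raises no alarm if the anchor is a good report of the same value of $U$.

**Lemma A.5.** *Fix $n$. Suppose that the latest report comes from a deterministic set of at most $\Gamma$ pairs. Suppose also that $D_n=-B(u,\phi)$ on an event $F$, where the pair $(u,\phi)$ is a function of the shocks. Then*
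$$\mathbb E|e^{D_n}-1|\le\mathbb E\big[\bar h(b/\sqrt\phi)\big]+Ct\big(\mathbb P(F^c)+\Gamma\sqrt\varepsilon\big).$$

**Proof of Lemma A.5:** By (A1), the first term bounds the contribution of $F$. Let $B$ be the bias of the latest report. By (O1), $|D_n|\le2t+|B|$. If that report is good, then $|e^{D_n}-1|\le Ct$. Otherwise $|D_n|\le3|B|$. For the bias $B'$ of each of the $\Gamma$ candidate pairs, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[3|B'|e^{3|B'|};\,|B'|>t\big]\le C(b/\sqrt m)\sqrt\varepsilon\le Ct\sqrt\varepsilon.\qquad∎$$

**Proof of Proposition 4.4:** Take $z=\log(1/\lambda)$ and $\lambda_0$ small enough that $z\ge1$ and $t\le1$. We have
$$\sqrt\lambda\le pm\le\sqrt\lambda+p\le2\lambda^{1/5},\qquad pL^*\asymp\lambda^{1/5},\qquad L^*\le L\le L^*+2m .$$
Hence $pL\asymp\lambda^{1/5}$ and $zb/\sqrt m\le t$. Moreover, $\varepsilon$ tends to zero faster than any power of $\lambda$.

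All interactions occur at multiples of $m$, which we call grid points. A grid point $u$ is good if the pairs $(u,m)$ and $(u,L)$ are good, whenever they are defined.

*Step 1: Age of the latest report.* Suppose a cooling-off period starts at $u$. The anchor just before $u$ is the report that ended the previous cooling-off period, or $\xi_0$. Let $u'$ be its date. By (O2), either $(u',u]$ contains a shock or one of $u',u$ is not good.

The intervals $[u',u]$ are disjoint. The expected number of cooling-off periods starting before $T$ is therefore at most $T(p+2\varepsilon/m)$. It follows that
$$\kappa p\langle a\rangle_T\le\frac{\kappa p(m-1)}2+\frac{\kappa p^2L^2}2\Big(1+\frac{2\varepsilon}{pm}\Big)\le\frac{\kappa p^2L^2}2+Cs\sqrt\lambda.\tag{A.3}$$

*Step 2: Identifying the anchor.* For a grid point $u$, call the cell $(u-m,u]$ *active* if it contains a shock. Let $u_1>u_2$ be the right endpoints of the last two active cells that end by date $n$. Let $F$ be the event that these cells exist and

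- $U$ changes by more than $6t$ across each of them;
- $u_1-u_2>L$ and $n\ge u_1+L$;
- all grid points in $[u_2-m,n]$ are good.

We claim that $D_n=-B(u_1+L,L)$ on $F$. The cell ending at $u_2$ either lies in a cooling-off period or is itself a gap. In the second case, a cooling-off period starts at $u_2$, by (O1). In both cases, a cooling-off period ends at a date in $[u_2,u_2+L]$, and thus no later than $u_1-m$. Its report becomes the anchor.

By (O2), no further alarm occurs through $u_1-m$. The cell ending at $u_1$ is therefore a gap, and (O1) starts a cooling-off period at $u_1$. The report at $u_1+L$ becomes the anchor and, by (O2), remains so through date $n$. Since $U_{\tau_n}=U_{u_1}$, the claim follows. The pair $(u_1+L,L)$ depends only on the shocks, where we set $u_1=0$ if no cell is active.

*Step 3: Probability of $F^c$.* The two cells exist with probability tending to one as $n\to\infty$. Given the shock dates, the change across an active cell is Gaussian with variance at least $s^2$. It lies in $[-6t,6t]$ with probability at most $5t/s$. Each of the two spacing conditions fails with probability at most $pL$.

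Cells are active independently, with probability $q=1-(1-p)^m\ge\sqrt\lambda/2$. The interval $[u_2-m,n]$ thus contains at most $2/q+1$ grid points in expectation. A union bound, conditional on the shocks, gives
$$\limsup_{n\to\infty}\mathbb P(F^c)\le10t/s+2pL+2\varepsilon(2/q+1)\le C\lambda^{1/5}.$$

Apply Lemma A.5 with $\Gamma=2L/m\le C\lambda^{-3/10}$. Combining the result with (A.1) and (A.3) proves the proposition. ∎

### A.3 Matching the Bounds

**Proof of Proposition 4.1:** Under a periodic schedule with gap $\phi$, we have $\mathbb P(M_n=\phi)\to1$. The average of $a_n\wedge K$ over one period is at least $\frac12\min\{\phi-1,K\}$. Lemma A.2 therefore gives
$$\mathcal R^{\rm per}\ge(1-2pK)\inf_{\phi\ge1}\Big\{h_\phi+\frac{\kappa p}2\min\{\phi-1,K\}\Big\}.\tag{A.4}$$

(i) Take $K=\lfloor p^{-9/10}\rfloor$, so that $pK\to0$. In Proposition 4.3, the values $L\ge K$ give at least order $p^{1/5}$. In (A.4), the values $\phi>K$ give at least order $p^{1/10}$. Neither can be optimal for small $p$. The optimal $L$ and $\phi$ tend to infinity, and both $h_L$ and $\bar h(b/\sqrt L)$ are asymptotic to $A/\sqrt L$. The two lower bounds are thus asymptotic to
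$$\min_{L>0}\Big\{\frac A{\sqrt L}+\frac{\kappa p^2L^2}2\Big\}=\frac54\frac A{\sqrt{L^*}},\qquad \min_{\phi>0}\Big\{\frac A{\sqrt\phi}+\frac{\kappa p\phi}2\Big\}=\frac32(\kappa A^2p)^{1/3}.$$
Proposition 4.4 matches the first, since there $L\sim L^*$ and $9/20>2/5$. Inequality (A.2) matches the second.

(ii) *Lower bounds.* Lemma A.4 covers $\lambda\ge1$. For $\lambda\le1$, take $K=\lfloor1/(4p)\rfloor$, so that $K\ge2$ and $1/8\le pK\le1/4$. We have
$$h_L\ge c\min\{s,\ b/\sqrt L\}=cs\min\big\{1,\sqrt{\lambda/(pL)}\big\}.$$
In Proposition 4.3, the value $L=1$ gives at least $c\min\{s,b\}$, and the values $L\ge K$ give at least $cs$. The values $2\le L\le K$ give at least $cs\lambda^{2/5}$, because $\max\{\sqrt{\lambda/x},x^2\}\ge\lambda^{2/5}$ for all $x>0$. The same argument applies to (A.4), using $\max\{\sqrt{\lambda/x},x\}\ge\lambda^{1/3}$.

*Upper bounds.* In (A.2), the choices $\phi=1$, $\phi=\lceil\lambda^{1/3}/p\rceil$ and $\phi=\lceil\lambda^{1/2}/p\rceil$ give $Cb$, $Cs\lambda^{1/3}$ and $Cs\lambda^{1/4}$, respectively. This settles the periodic case. It also settles $\mathcal R^*$ when $\lambda\ge\lambda_0$, and when $\lambda\le p^5$, where $b\le s\lambda^{2/5}$. In the remaining range, Proposition 4.4 gives $\mathcal R^*\le Cs\lambda^{2/5}$. ∎

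## Appendix B. Proofs and Auxiliary Results for Section 5

Here constants may depend on $b$ and $s$, but not on $d$, and $p$ is sufficiently small.

**Lemma B.1.** *Consider a calendar whose gaps are all at least $p^{-1/2}$. The anchoring filter with $t=bp^{1/4}\log(1/p)$ satisfies, for every client,*
$$\mathcal R\le\limsup_{T\to\infty}\big\langle\bar h(b/\sqrt M)+\kappa pa\big\rangle_T+Cp^{1/2}\log^2(1/p).$$

**Proof of Lemma B.1:** Take $z=\log(1/p)$. Let $(T_{k-1},T_k]$ be the last gap that ends by date $n$ and contains a shock. Let $F$ be the event that this gap exists, that $U$ changes by more than $6t$ across it, and that all reports in $[T_{k-1},n]$ are good.

On $F$, report $k$ raises an alarm and no later report up to $n$ does, by (O1) and (O2). The anchor is then the first report in $[T_k,n]$ with gap $M_n$. Its date and gap depend only on the shocks.

The expected number of reports in $[T_{k-1},n]$ is at most $1/p+1$. Hence
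$$\mathbb P(F^c)\le(1-p)^{\tau_n}+5t/s+\varepsilon(1/p+1).$$
Apply Lemma A.5 with $\Gamma=1$, and then (A.1). ∎

**Proof of Proposition 5.1:** Put $c_j=\frac43(1-4^{-j})$. Then $c_1=1$, $c_j=1+c_{j-1}/4$ and $\alpha_d=c_d/(2+c_d)$.

*Step 1: Lower bound.* Consider a calendar policy with gap lengths $L_1<\dots<L_{d'}$, where $d'\le d$. Let $R$ be its error against the persistent client. Proposition 4.3 gives $R\ge p$. We may assume $R\le p^{1/3}$, since $\alpha_d\ge1/3$.

Take $K=\lfloor1/(4p)\rfloor$. By Lemma A.2, $Q\le4R$ for all large $T$, and so
$$\langle a\wedge K\rangle_T\le CR/p.\tag{B.1}$$
The average of $a_n\wedge K$ over any gap is at least $\frac12\min\{L_1-1,K\}$. Since $R/p=o(K)$, this gives $L_1\le CR/p$.

Next, $h_L\ge c/\sqrt L$ implies $\langle\mathbf 1\{M\le L\}\rangle_T\le CR\sqrt L$. We also have $w(x)\ge\min\{x,1\}/e$. Parts (c) and (d) of Lemma A.3 therefore give a constant $C_1$ such that
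$$\min\{1/y_L,\,1\}\le C_1R\sqrt L .$$

Suppose $C_1R\sqrt{L_j}<1$. For large $T$, we then have $f_{L_j}\ge p/(2C_1R\sqrt{L_j})>0$. In particular, $j<d'$. For every $L<L_{j+1}$, we have $f_L\ge f_{L_j}$. Lemma A.3(a) and (B.1) yield
$$(L_{j+1}\wedge K)^2\le\frac{CR}{pf_{L_j}}\le\frac{CR^2\sqrt{L_j}}{p^2}.$$
The right-hand side is at most $CR/p^2<K^2$. Hence $L_{j+1}\le C_2(R/p)L_j^{1/4}$. We take $C_2\ge1$ large enough that also $L_1\le C_2R/p$.

There is therefore a first index $j\le d'$ with $C_1R\sqrt{L_j}\ge1$. By induction, it satisfies
$$(C_1R)^{-2}\le L_j\le(C_2R/p)^{c_j}\le(C_2R/p)^{c_d}.$$
Since $1\le c_d\le4/3$, this gives $R\ge cp^{\alpha_d}$ with $c$ independent of $d$.

*Step 2: Upper bound.* First let $d\le d_0:=\lfloor\frac1{10}\log_2(1/p)\rfloor$. Put $x=p^{\alpha_d-1}$ and
$$L_j=\lceil2^{j-d}x^{c_j}\rceil\quad(1\le j\le d),\qquad H_j=L_jL_{j-1}^{1/4}\quad(2\le j\le d).$$
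The $L_j$ increase, and $L_1\ge2^{-d}p^{-3/5}\ge p^{-1/2}$.

At an interaction date $u$, call level $j\ge2$ *due* if no gap of length at least $L_j$ has ended in $(u-H_j,u]$. Here $\Delta_0$ counts as ending at $0$. Let the next gap be $L_j$ for the highest due level, or $L_1$ if no level is due. This defines a calendar.

For $j\ge2$, gaps of length $L_j$ begin at least $H_j$ apart. Hence
$$\limsup_{T\to\infty}\langle a\rangle_T\le L_1+\sum_{j\ge2}L_j^2/H_j .$$
If the gap ending at $\tau_n$ is shorter than $L_j$, level $j$ was not due when that gap began. A gap of length at least $L_j$ then ended within $H_j+L_{j-1}\le2H_j$ periods before $\tau_n$. Thus $\mathbb P(M_n<L_j)\le2pH_j$, and
$$\mathbb E\big[M_n^{-1/2}\big]\le L_d^{-1/2}+2p\sum_{j\ge2}H_jL_{j-1}^{-1/2}.$$

Both $L_j^2/H_j$ and $H_jL_{j-1}^{-1/2}$ equal $L_jL_{j-1}^{-1/4}$, which is at most $4\cdot2^{-3(d-j)/4}x$. Lemma B.1 now gives
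$$\mathcal R\le C\big(x^{-c_d/2}+px\big)+Cp^{1/2}\log^2(1/p)\le Cp^{\alpha_d}.$$

For $d>d_0$, use the calendar for $d_0$. Since $4^{-d_0}\log(1/p)$ is bounded, $p^{\alpha_{d_0}}\le Cp^{2/5}\le Cp^{\alpha_d}$. ∎

**Proof of Proposition 5.2:** Define
$$\Omega(u)=\inf_{x>0}\Big\{w(x)+\frac ux\Big\},\qquad \psi(x)=1-(1+x)e^{-x}.$$
The derivative of $w(x)+u/x$ is $(\psi(x)-u)/x^2$, and $\psi$ increases from $0$ to $1$. Hence $\Omega(u)=1$ for $u\ge1$. For $0<u<1$, the minimizer solves $\psi(x)=u$ and gives $\Omega(u)=1-e^{-x}$.

For $v>1$, let $x(v)$ solve $\psi(x)=v^{-5}$, and set $x(v)=\infty$ for $v\le1$. Fubini's theorem gives
$$W:=\int_0^\infty\Omega(v^{-5})\,dv=\int_0^\infty\!\!\int_0^{x(v)}e^{-x}\,dx\,dv=\int_0^\infty e^{-x}\psi(x)^{-1/5}\,dx=\frac54\chi .$$
By Proposition 4.1(i), it suffices to show that $\mathcal R^{\rm cal}\sqrt{L^*}/A$ lies asymptotically between $W$ and $W/(\sqrt2\log2)$.

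*Step 1: Lower bound.* Use the persistent client and $K=\lfloor p^{-9/10}\rfloor$. We bound $Q$ from below, and may assume $Q\le p^{1/3}$. Lemma A.3(c) then gives $\theta=o(1)$, uniformly in the calendar and in $T$.

Write $h_M=\sum_{L\ge1}(h_L-h_{L+1})\mathbf 1\{M\le L\}$. Fix $\delta\in(0,1)$, and keep only the terms with $\delta L^*\le L\le L^*/\delta$, both here and in Lemma A.3(a). Lemma A.3(d) gives
$$Q\ge\sum_L\Big[(h_L-h_{L+1})\big(w(1/y_L)-p-\theta\big)+\kappa p^2Ly_L\Big]-\frac{\kappa pK^2}T .$$
Uniformly over this range,
$$h_L-h_{L+1}\sim\frac A2L^{-3/2},\qquad \kappa p^2L=\frac A2L^{-3/2}\,(L/L^*)^{5/2}.$$
Each summand is therefore at least $\frac A2L^{-3/2}\big(\Omega((L/L^*)^{5/2})-o(1)\big)$. Let $T\to\infty$, apply Lemma A.2, and substitute $v=\sqrt{L^*/L}$ in the Riemann sum. We obtain
$$\liminf_{p\to0}\frac{\sqrt{L^*}}A\,\mathcal R^{\rm cal}\ge\int_{\sqrt\delta}^{1/\sqrt\delta}\Omega(v^{-5})\,dv .$$
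Now let $\delta\to0$.

*Step 2: A dyadic calendar.* Fix $x_0\in[1,2]$. For $j\in\mathbb Z$, put
$$x_j=2^jx_0,\qquad v_j=\psi(\sqrt2\,x_j)^{-1/5},\qquad L_j=\lceil L^*/v_j^2\rceil .$$
The $v_j$ decrease from $\infty$ to $1$. Choose $j_0$ with $\sqrt p\le x_{j_0}<2\sqrt p$, and let $m=\lceil x_{j_0}/p\rceil$. Give an index $k\ge1$ the *level* $j$ if $2^{j-j_0}$ is the largest power of two dividing $k$, and set $\Delta_k=m+L_j$. These gaps are bounded and are at least $p^{-1/2}$.

Since $\psi(x)\le x^2/2$, we have $L_j\le1+L^*x_j^{4/5}$. At most $k2^{j_0-j}$ of the first $k$ indices have level $j$. Hence, for every $k$,
$$km\le T_k\le km+k\sum_{j\ge j_0}2^{j_0-j}L_j\le km\,(1+Cp^{1/10}).\tag{B.2}$$

*Step 3: Error of this calendar.* Fix $j>j_0$. Let $\tau_n=T_k$, and let $k'$ be the residue of $k$ modulo $2^{j-j_0}$. Then $\Delta_{k-k'}\ge m+L_j$ and $T_k-T_{k-k'}=T_{k'}$. By (B.2) and concavity,
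$$\mathbb P(M_n<m+L_j)\le1-(1-p)^{T_{k'}}\le(1+o(1))\big(1-e^{-k'x_{j_0}}\big),$$
uniformly in $n$ and $j$.

Average first over the dates of age less than $m$, on which the residues $k'$ are equally frequent. The average of $1-e^{-k'x_{j_0}}$ is a left Riemann sum and is at most $w(x_j)$. The other dates have density $O(p^{1/10})$, by (B.2). On them, use $1-e^{-x_j}\le2w(x_j)$. Thus, uniformly in $j$,
$$\limsup_{T\to\infty}\langle\mathbf 1\{M<m+L_j\}\rangle_T\le(1+o(1))\,w(x_j).\tag{B.3}$$
Since $M_n\ge m+L_{j_0}$, and $M_n\ge m+L_j$ implies $\sqrt{L^*/M_n}\le v_j$, we also have
$$\sqrt{L^*/M_n}\le1+\sum_{j>j_0}(v_{j-1}-v_j)\,\mathbf 1\{M_n<m+L_j\}.\tag{B.4}$$

Gaps of level $j$ occur at a rate of at most $2^{j_0-j-1}/m\le p/(2x_j)$ per period. Each contributes at most $(m+1+L^*/v_j^2)^2/2$ to the sum of ages. Expand the square, and use (B.2) and $\kappa(pL^*)^2/2=A/(4\sqrt{L^*})$. This gives
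$$\limsup_{T\to\infty}\kappa p\langle a\rangle_T\le O(\sqrt p)+\frac A{\sqrt{L^*}}\sum_{j\in\mathbb Z}\frac{v_j^{-4}}{8x_j}.\tag{B.5}$$
The series converges, and summation by parts shows that it equals $\sum_jx_j^{-1}\int_{v_j}^{v_{j-1}}v^{-5}\,dv$.

Define $\tilde x(v)=x_j$ for $v_j\le v<v_{j-1}$. Lemma B.1 and (B.3)–(B.5) give
$$\limsup_{p\to0}\frac{\sqrt{L^*}}A\,\mathcal R^{\rm cal}\le1+\int_1^\infty\Big(w(\tilde x(v))+\frac{v^{-5}}{\tilde x(v)}\Big)dv.\tag{B.6}$$

*Step 4: Rounding.* Let $\log_2x_0$ be uniform on $[0,1]$. For each $v>1$, the variable $\log_2(\tilde x(v)/x(v))$ is then uniform on $[-\frac12,\frac12]$. Both $\tilde x(v)/x(v)$ and its reciprocal have mean $\varrho=1/(\sqrt2\log2)>1$.

Concavity of $w$ gives $\mathbb E[w(\tilde x(v))]\le w(\varrho x(v))\le\varrho\,w(x(v))$. The right-hand side of (B.6) therefore has mean at most $\varrho W$. Since (B.6) holds for every $x_0$, the upper bound follows. ∎
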